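# Transfer learning for sparse linear discriminant analysis without target labels: Optimal correction of a row-sparse covariance shift

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many target observations are needed to transfer a linear discriminant rule when the source and target populations have similar means but different covariance matrices. The covariance matrices need not be sparse, and the two Bayes rules may differ substantially in every active coordinate. Suppose that the divergence matrices $\Sigma^{(k)}\Sigma^{-1}-I$ have $d$ nonzero entries per row. We construct a polynomial-time classifier whose excess error is of order $s\log p/N+h_M+d^2\log p/n$. Here $s$ is the sparsity of the target direction, $h_M$ measures the mean shift, and $N$ and $n$ are the source and target sample sizes. The required target sample therefore does not grow with $s$, and it may be unlabeled or come from a single class. For a general shift, the last term is replaced by the square of a capped $\ell_1$ norm of the rows. When $s$ is polynomially larger than $d^2$, a matching lower bound holds for every profile of row magnitudes and for all classifiers, including those that use target labels. The column condition in the usual similarity measure turns out to be unnecessary. On its own it is also insufficient: in high enough dimension, sources with one nonzero entry per column do not improve the target-only rate.

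**Keywords:** transfer learning; linear discriminant analysis; covariance shift; unlabeled data; minimax rate

**Mathematics Subject Classification:** 62H30, 62C20

## 1. Introduction

A classifier is often trained on large studies and then applied to a population from which few observations, and fewer labels, are available. Much of the statistical theory for this situation assumes that the source and target coefficient vectors are close, as in high-dimensional linear and generalized linear models [1, 2]. Similarity of covariance structures has been used for Gaussian graphical models [3] and canonical correlation analysis [4]. For linear discriminant analysis (LDA), the methods of [5, 6] combine information about related discriminant directions. In machine learning, it is common to align source and target covariances using unlabeled data [7]. With fewer target observations than variables, however, the target covariance cannot in general be estimated.

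Consider two equally likely classes $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$ in $\mathbb R^p$. Write $\mu=(\mu_1+\mu_2)/2$, $\delta=\mu_1-\mu_2$, $\Omega=\Sigma^{-1}$ and $\beta=\Omega\delta$. Fisher's rule assigns $Z$ to class 1 when $(Z-\mu)^\top\beta\ge0$. Its error is
$$R=\Phi\big(-\sqrt{\Delta_R}/2\big),\qquad \Delta_R=\delta^\top\Omega\delta .$$
The linear programming discriminant (LPD) of Cai and Liu [8] estimates an $s$-sparse $\beta$ from the equation $\Sigma\beta=\delta$. With $n$ labeled observations, the optimal excess error is of order $s\log p/n$ [9].

Wang, Ma, Li and Lin [10] introduced a mean–variance similarity condition for transfer in this model. The source means must lie within squared Mahalanobis distance $h_M$ of the target means. The rows and columns of
$$\Delta^{(k)}=\Sigma^{(k)}\Omega-I_p$$
must have $\ell_q$ norm at most $h_q$. Their Trans-LPD method pools the moments of the studies. Under this condition, their excess-error bound has order
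$$\sqrt{\frac{s\log(pK)}N}+\sqrt s\,\big(\sqrt{h_M}+h_q\big)+\sqrt{\frac{s\log p}{n}} .\tag{1.1}$$
For (1.1) to vanish, the shift must vanish and the target sample must already be large enough to learn $\beta$ by itself.

We show that much more can be transferred. Our results are as follows.

1. A covariance shift of constant size with $d$-sparse rows can be corrected from $n\gg d^2\log p$ target observations, whatever the value of $s$. No target labels are needed (Theorem 2.1).
2. The resulting rate is minimax over a polynomial range of $s$, for every profile of row magnitudes. Neither target labels nor column sparsity improve it (Theorem 3.1 and Corollary 3.1).
3. Column sparsity alone gives no improvement over the target-only rate when $p$ is large (Theorem 3.2).

For a simple example, let the source covariance be $I_p$. Let $\delta$ have $s$ entries equal to $s^{-1/2}$, and let $\Omega$ be diagonal, equal to $2$ on half of these coordinates and to $1/2$ on the other half. The source rule has constant excess error. The contrast between the two directions has $s$ nonzero entries and constant Euclidean norm, so guarantees based on contrasts offer no gain. Yet $d=1$, and our bound needs only $n\gg\log p$.

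The closest earlier work is that of Li, Cai and Li [3], who introduced the divergence matrix and the estimating equation used in our Step 1. Their guarantee for Trans-CLIME concerns a sparse $\Omega$. It uses both row and column conditions, and it requires enough target data to estimate $\Omega$ without the sources. If the source covariance is known to be $I_p$, the term $d^2\log p/n$ in our upper bound follows from spectral-norm results for sparse precision matrices [11, 12]; capped $\ell_1$ sparsity also appears in [12]. The difficulty here is that neither covariance is structured, neither can be estimated in spectral norm when $N\ll p$, and only the rows of $\Delta^{(k)}$ are controlled.

### 1.1. Model set-up

For $k=1,\dots,K$, source $k$ supplies $n^{(k)}$ labeled observations from $N(\mu_1^{(k)},\Sigma^{(k)})$ and $N(\mu_2^{(k)},\Sigma^{(k)})$. Put $N=\sum_kn^{(k)}$. The target supplies $n$ observations in one of two ways.

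- **Design L.** The observations are labeled. The class sizes are arbitrary, and one may be zero.
- **Design U.** The observations $z_1,\dots,z_n$ are unlabeled draws from the equal mixture of the two classes.

All observations are independent. Set
$$\ell=\log(pK),\qquad \lambda=\sqrt{\ell/n},\qquad \tau=\sqrt{\ell/N}.$$
We measure the covariance shift by
$$\varepsilon=\max_{k\le K}\ \max_{j\le p}\ \sum_{i=1}^p\min\big(|\Delta^{(k)}_{ji}|,\lambda\big).\tag{1.2}$$
A large entry thus costs no more than an entry at the noise level. Rows with at most $d$ nonzero entries give $\varepsilon\le d\lambda$. Rows with $\ell_q$ norm at most $h_q$, where $0<q\le1$, give $\varepsilon\le\min(h_q,h_q^q\lambda^{1-q})$. Different sources may have unrelated shifts.

Dropping the column condition admits natural examples. Since $\Delta^{(k)}=\Sigma^{(k)}\{\Omega-(\Sigma^{(k)})^{-1}\}$, changing a $d\times d$ block of the precision matrix always produces $d$-sparse rows. The nonzero columns are typically dense.

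### 1.2. Article structure and notations

Section 2 develops the method and its error bound. Section 3 gives the lower bounds, and Section 4 concludes. All proofs are in the Appendix.

We write $\|u\|_\Sigma=(u^\top\Sigma u)^{1/2}$ and denote the standard basis vectors by $e_j$. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum and $\|\cdot\|_{\max}$ is the largest absolute entry. We use $a\wedge b=\min(a,b)$. The target error of a classifier, conditional on the training data, is $R_n$. Positive constants $c,C$ may change from line to line. They depend only on the constant $M$ introduced below and, where it appears, on $\gamma$.

## 2. Transfer learning under a row-sparse covariance shift

### 2.1. Rationale and moment equations

Let $\Sigma_P$, $\delta_P$ and $\mu_P$ be the averages of the source covariances, mean differences and midpoints, with weights $\omega_k=(n^{(k)}-2)/(N-2K)$. Define
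$$A^{(k)}=\Omega\Sigma^{(k)}=I_p+(\Delta^{(k)})^\top,\qquad A=\sum_k\omega_kA^{(k)}=\Omega\Sigma_P .$$
We use three identities:
$$\Sigma A^{(k)}=\Sigma^{(k)},\qquad \Sigma_P\beta=A^\top\delta,\qquad \Sigma_PA=A^\top\Sigma_P.\tag{2.1}$$

The first yields an estimate $\widehat A$ whose error $E=\widehat A-A$ satisfies $\|E\|_1\le C\varepsilon$. Substituting $\widehat A$ into the second is not enough. For example, one row of $E$ may contain $s$ entries of size $s^{-1/2}$. Then $\|E\|_1=s^{-1/2}$, while $E^\top\delta$ can have constant norm.

The third identity makes such errors visible. For every $u$,
$$(\Sigma_P\widehat A-\widehat A^\top\Sigma_P)u=\Sigma_P(Eu)-E^\top\Sigma_Pu.\tag{2.2}$$
This is an LPD equation for $Eu$. The unknown has $\ell_1$ norm at most $C\varepsilon\|u\|_1$, and the disturbance has sup norm at most $C\varepsilon\|\Sigma_Pu\|_\infty$. The equation therefore determines $Eu$ up to squared error of order
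$$\varepsilon^2\,\|u\|_1\|\Sigma_Pu\|_\infty .$$
This product can be large when $u$ is the source direction. We split that direction into the increments of its regularization path. The products for these increments have a bounded sum, and the errors at different scales are nearly orthogonal.

The construction is a statistical counterpart of two classical facts. One is the Krein–Lax theorem on operators that are bounded on a Banach space and symmetric for an inner product [13]. The other is that a Hilbert space can be recovered by interpolating between a space and its dual [14]. Our proofs do not rely on either result.

### 2.2. Path-LPD algorithm

#### 2.2.1. Data processing and notations

The tuning constants $a_0,\dots,a_3$ and $c_0$ depend only on $M$. If any step below is undefined, the algorithm returns an arbitrary rule.

Let $\widehat\Sigma^{(k)}$ be the unbiased within-class sample covariance of source $k$. Form $\widehat\Sigma_P,\widehat\delta_P,\widehat\mu_P$ with the weights $\omega_k$. Define
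$$\|u\|_P=(u^\top\widehat\Sigma_Pu)^{1/2},\qquad \|u\|_*=\|u\|_P+\tau\|u\|_1,$$
and
$$\mathcal L(g,t)\in\arg\min_b\Big\{\tfrac12\|b\|_P^2-g^\top b+t\|b\|_1\Big\}.$$
Every such minimizer satisfies the LPD constraint $\|\widehat\Sigma_Pb-g\|_\infty\le t$.

In Design L, let $\widehat\Sigma$ be the unbiased within-class covariance of the target sample.

In Design U, the between-class part must be removed. Put $\xi_i=z_{2i-1}-z_{2i}$ for $i\le n'=\lfloor n/2\rfloor$. Then $\Gamma=\frac12\mathbb E\,\xi_i\xi_i^\top=\Sigma+\delta\delta^\top/4$. For $\vartheta=b^\top\delta/2\in(0,\pi/2)$, we have $\mathbb E\cos(b^\top\xi_i)=\cos^2(\vartheta)\,e^{-b^\top\Sigma b}$. Hence the function $H(b)=-\log\mathbb E\cos(b^\top\xi_i)-b^\top\Gamma b$ satisfies
$$H(b)=-2\log\cos\vartheta-\vartheta^2,\qquad \nabla H(b)=(\tan\vartheta-\vartheta)\,\delta.\tag{2.3}$$
As in non-Gaussian component analysis [15], any direction correlated with $\delta$ thus identifies $\delta$.

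Let $\widehat\Gamma$ and $\widehat H$ be the versions computed from $\xi_1,\dots,\xi_{n'}$, and take $b=a_0^{-1}\mathcal L(\widehat\delta_P,a_0\tau)$. Solve the first equation of (2.3), with $\widehat H$ in place of $H$, for $\widehat\vartheta\in(0,\pi/2)$. Set
$$\widetilde\delta=\frac{\nabla\widehat H(b)}{\tan\widehat\vartheta-\widehat\vartheta},\qquad \widehat\Sigma=\widehat\Gamma-\tfrac14\widetilde\delta\,\widetilde\delta^\top .$$

#### 2.2.2. The steps of the Path-LPD algorithm

**Step 1: Estimation of the rows.** For each $j$ and $k$, let the $j$th row of $\widehat\Delta^{(k)}$ solve
$$\min_x\|x\|_1\quad\text{subject to}\quad\big\|\widehat\Sigma(e_j+x)-\widehat\Sigma^{(k)}e_j\big\|_\infty\le a_1\lambda.\tag{2.4}$$
Put $\widehat A=I_p+\sum_k\omega_k(\widehat\Delta^{(k)})^\top$.

Steps 2 and 3 are run for each $\eta$ in the grid $\{c_0,c_0/2,c_0/4,\dots\}\cap[\tau,\infty)$.

**Step 2: The source path.** Let $t_j=2^j\tau/\eta$ and $b_j=\mathcal L(\widehat\delta_P,t_j)$ for $0\le j\le J$. Here $J$ is the first index with $t_J>\|\widehat\delta_P\|_\infty$, so that $b_J=0$. Put $u_j=b_j-b_{j+1}$ for $j<J$.

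**Step 3: Correction by symmetry.** For $j<J$, compute
$$g_j=(\widehat\Sigma_P\widehat A-\widehat A^\top\widehat\Sigma_P)u_j,\qquad \widehat r_j=\mathcal L(g_j,a_22^j\tau).$$
Then set
$$\widehat g=\widehat A^\top\widehat\delta_P+\sum_{j<J}(g_j-\widehat\Sigma_P\widehat r_j),\qquad \widehat\beta_\eta=\mathcal L(\widehat g,a_2\tau).\tag{2.5}$$

**Step 4: Selection of $\eta$.** Following Lepski [16], let $\widehat\eta$ be the smallest grid value $\eta$ such that
$$\|\widehat\beta_\eta-\widehat\beta_{\eta'}\|_*\le2a_3\eta'\quad\text{for all grid values }\eta'\ge\eta.$$
Put $\widehat\beta=\widehat\beta_{\widehat\eta}$, and assign $Z$ to class 1 when $(Z-\widehat\mu_P)^\top\widehat\beta\ge0$.

The procedure solves $pK$ linear programs and, with high probability, $O(\log^2N)$ penalized quadratic programs. It is not given $s$, $h_M$ or $\varepsilon$.

### 2.3. Theoretical properties of Path-LPD

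We impose the following conditions for a constant $M\ge2$.

**(C1).** We have $\max_j\Sigma_{jj}\le M$, $\lambda_{\min}(\Sigma)\ge1/M$ and $1/M\le\Delta_R\le M$. For every $k$, $\Sigma/M\preceq\Sigma^{(k)}\preceq M\Sigma$.

**(C2).** We have $\|\beta\|_0\le s$, and $(\mu_i^{(k)}-\mu_i)^\top\Omega(\mu_i^{(k)}-\mu_i)\le h_M$ for $i=1,2$ and all $k$. Each class makes up at least a fraction $1/M$ of each source. Moreover, $n^{(k)}\ge n\ge C_0\ell$, where $C_0$ is a sufficiently large constant.

Condition C1 is weaker than the eigenvalue condition of [10]. It allows the largest eigenvalue of $\Sigma$ to be of order $p$, as in factor models. The source directions need not be sparse, and $s=p$ is allowed. Write
$$\eta_*=\tau\sqrt s+\sqrt{h_M}+\varepsilon .$$

**Lemma 2.1.** *Suppose that C1–C2 hold and $\eta_*\le c_0$. In either design, there is an event $\mathcal G$ of probability at least $1-C/p$ on which $\|\widehat A-A\|_1\le C\varepsilon$.*

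The next lemma is the main step. It turns accuracy of the individual rows into accuracy of the discriminant direction, without any factor depending on $s$ or $p$.

**Lemma 2.2.** *Under the same conditions, on $\mathcal G$, every grid value $\eta\ge\eta_*$ satisfies $\|\widehat\beta_\eta-\beta\|_*\le a_3\eta$.*

**Theorem 2.1** (Classification with or without target labels). *Suppose that C1–C2 hold. In Design L and in Design U, with probability at least $1-C/p$, Path-LPD satisfies*
$$R_n-R\le C\left\{\frac{s\log(pK)}N+h_M+\varepsilon^2\right\}.\tag{2.6}$$
*In particular, if every row of every $\Delta^{(k)}$ has at most $d$ nonzero entries, then*
$$R_n-R\le C\left\{\frac{s\log(pK)}N+h_M+\frac{d^2\log(pK)}n\right\}.$$

In contrast with (1.1), the sparsity $s$ now enters only through the source term. For $q<1$ and fixed $h_q$, the covariance term vanishes as soon as $n/\log(pK)\to\infty$.

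## 3. Minimax lower bounds

In this section a classifier may be any measurable rule, linear or not, and it may use target labels. We call $r$ a *lower rate* for a class of models if every classifier has $R_n-R\ge cr$ with probability at least $c$ under some model in the class.

### 3.1. Optimality for row profiles

A *profile* is a sequence $\theta_1\ge\dots\ge\theta_d>0$. A vector is *dominated* by $\theta$ if it has at most $d$ nonzero entries and its $l$th largest absolute entry is at most $\theta_l$ for each $l$.

**Theorem 3.1** (Necessary target sample size). *Let $Cd^2\le s\le p$. Consider the models satisfying C1–C2 with $h_M=0$ and $\Sigma^{(k)}=I_p$ in which all rows and all columns of $\Delta^{(k)}$ are dominated by $\theta$. Even if the source distributions are known,*
$$\min\left\{1,\ \Big(\sum_{l=1}^d\theta_l\wedge\sqrt{\log(s/d^2)/n}\Big)^2\right\}$$
*is a lower rate.*

The proof tests one random row at a time, following the method of Cai and Zhou [17]; see also [11]. The factor $d^2\log(s/d^2)$ is familiar from linear functionals of sparse vectors [18]. An additional argument is needed for classification. Our candidate distributions can be nearly mutually singular, so one nonlinear rule may be good for two models with distant Bayes directions.

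**Corollary 3.1.** *Fix $\gamma>0$ and let $p$ be sufficiently large. Suppose that $K\le p$, $p^\gamma d^2\le s\le p^{1-\gamma}$ and $h_M\le s\log p/n$. Over the models satisfying C1–C2 whose rows are dominated by $\theta$, the quantity*
$$\min\left\{1,\ \frac{s\log p}N+h_M+\Big(\sum_{l=1}^d\theta_l\wedge\sqrt{\frac{\log p}n}\Big)^2\right\}\tag{3.1}$$
*is a lower rate, and Path-LPD attains it in both designs.*

Consider $d$-sparse rows and common means in this range. The Bayes error can then be approached uniformly if and only if $N\gg s\log p$ and $n\gg d^2\log p$.

For an $\ell_q$ ball with $0<q\le1$, take $d=\max\{1,\lfloor(h_q/\lambda)^q\rfloor\}$ and $\theta_l=h_q\wedge\lambda$. Whenever this $d$ satisfies the conditions of the corollary, the optimal covariance term is
$$\min\{h_q^2,\ h_q^{2q}(\log p/n)^{1-q}\}.$$

### 3.2. Column sparsity alone

**Theorem 3.2** (No transfer from sparse columns). *Fix $\gamma>0$, and let $M$ and $p$ be sufficiently large. Suppose that $s\ge3$ and $sN\le p^{1/2-\gamma}$. Consider the models satisfying C1–C2 with $h_M=0$ in which each column of each $\Delta^{(k)}$ has at most one nonzero entry. Then $\min\{1,s\log p/n\}$ is a lower rate.*

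This is the rate available without any source data. Some restriction on $N$ is necessary. For a single source with known, well-conditioned covariance, the change of variables $x\mapsto(\Sigma^{(1)})^{-1}x$ transposes the divergence matrix. The difference between rows and columns therefore arises from having to estimate the source.

## 4. Conclusions

The covariance part of mean–variance similarity describes a shift that can be learned and removed. Its cost is the squared capped $\ell_1$ norm (1.2). This cost does not grow with the complexity of the discriminant direction, and it can be paid with unlabeled observations.

Several questions remain. If $s/d^2$ is large but equals $p^{o(1)}$, our bounds on the covariance term can differ by a factor of up to $\log p$. We have taken the set of sources as given, and have assumed that each source is at least as large as the target. When labels are available, the validation step of [10] can be used to compare several source sets. Finally, our tuning constants are theoretical, and their practical calibration has not been studied here.

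## Appendix

In Appendices A–C, we assume C1–C2 and $\eta_*\le c_0$. The constants $a_0,C_0,a_1,a_2,a_3$ are chosen large in this order, and $c_0$ is then chosen small. Conditions C1–C2 give $\tau\le\lambda\le1$ and
$$\|u\|_2\le C\|u\|_\Sigma,\quad \|A^{(k)}u\|_\Sigma\le M\|u\|_\Sigma,\quad |u^\top\delta|\le C\|u\|_\Sigma,\quad |u^\top(\delta_P-\delta)|\le2\sqrt{h_M}\,\|u\|_\Sigma .$$
They also give $\|e_j\|_\Sigma\le C$ and $\tau\|\beta\|_1\le C\eta_*$.

### Appendix A. Preliminary bounds

The first lemma uses Maurey's sampling argument, in the manner of [19].

**Lemma A.1.** *Let $\xi_1,\dots,\xi_m$ be independent, and suppose that $u^\top\xi_i$ has sub-Gaussian norm at most $C\|u\|_\Sigma$ for every $u$. Put $W=m^{-1}\sum_i(\xi_i\xi_i^\top-\mathbb E\,\xi_i\xi_i^\top)$, and assume that $\kappa=\sqrt{\ell/m}\le C$. Let $Q$ be a fixed matrix with at most $2p$ columns, each of $\Sigma$-norm at most $C$. With probability at least $1-C/p$, for all $x,y$,*
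$$|x^\top Q^\top WQy|\le C\big(\kappa\|x\|_1\|Qy\|_\Sigma+\kappa\|y\|_1\|Qx\|_\Sigma+\kappa^2\|x\|_1\|y\|_1\big).$$

*Proof.* Apply Bernstein's inequality on a $1/4$-net of the $\Sigma$-unit sphere of each span of at most $2r$ columns of $Q$. These nets contain at most $e^{Cr\ell}$ points in total. A union bound shows that, with the stated probability,
$$|u^\top Wv|\le C\kappa\sqrt r\,\|u\|_\Sigma\|v\|_\Sigma$$
for all $r\le\lceil\kappa^{-2}\rceil$ and all $u,v$ in a common such span.

Fix $u=Qx\neq0$. Consider the random vector equal to $\operatorname{sign}(x_i)\|x\|_1Qe_i$ with probability $|x_i|/\|x\|_1$. Let $U,U'$ be independent averages of $r$ independent copies of it. Averaging over $U,U'$ only,
$$|u^\top Wu|=|\mathbb E\,U^\top WU'|\le C\kappa\sqrt r\ \mathbb E\|U\|_\Sigma^2\le C\kappa\sqrt r\,\big(\|u\|_\Sigma^2+\|x\|_1^2/r\big).$$
Take $r=\lceil\min(\|x\|_1^2/\|u\|_\Sigma^2,\kappa^{-2})\rceil$. The minimum is bounded below by a constant, so
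$$|u^\top Wu|\le C\alpha_x\zeta_x,\qquad \alpha_x=\kappa\|x\|_1,\quad \zeta_x=\|Qx\|_\Sigma+\alpha_x .$$
Apply this to $tx\pm y/t$ with $t^4=\alpha_y\zeta_y/(\alpha_x\zeta_x)$. Polarization gives the bound $C(\alpha_x\zeta_y+\alpha_y\zeta_x)$. ∎

The second lemma is a form of the basic inequality for the Lasso [20].

**Lemma A.2.** *Suppose that $|v^\top(g-\widehat\Sigma_Pb^\circ)|\le\frac t2\|v\|_1+\zeta\|v\|_P$ for all $v$. Then $\mathcal L(g,t)$ exists. With $w=\mathcal L(g,t)-b^\circ$ and $T=\operatorname{supp}(b^\circ)$,*
$$\|w\|_P^2+t\|w\|_1\le\zeta^2+4t\min(\|b^\circ\|_1,\|w_T\|_1).$$

*Proof.* The hypothesis makes the objective coercive. The optimality condition gives
$$\|w\|_P^2\le\tfrac t2\|w\|_1+\zeta\|w\|_P+t(\|b^\circ\|_1-\|b^\circ+w\|_1).$$
The last bracket is at most $2\min(\|b^\circ\|_1,\|w_T\|_1)-\|w\|_1$. Now use $2\zeta\|w\|_P\le\zeta^2+\|w\|_P^2$. ∎

**Bounds for the sources.** Let $W=\widehat\Sigma_P-\Sigma_P$. The matrix $\widehat\Sigma_P$ is an average of $N-2K\ge N/2$ independent Gaussian outer products. Apply Lemma A.1 with $Q=[I_p,A]$. Since $\Sigma/M\preceq\Sigma_P\preceq M\Sigma$, we obtain, for all $u,v$,
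$$c\|u\|_*\le\|u\|_\Sigma+\tau\|u\|_1\le C\|u\|_*,\tag{A.1}$$
$$|u^\top Wv|+|u^\top WAv|\le C\tau\big(\|u\|_1\|v\|_*+\|u\|_*\|v\|_1\big).\tag{A.2}$$
The vectors $\widehat\delta_P-\delta_P$ and $\widehat\mu_P-\mu_P$ are centered Gaussian with covariance at most $C\Sigma/N$. Hence
$$\|\widehat\delta_P-\delta_P\|_\infty+\|A^\top(\widehat\delta_P-\delta_P)\|_\infty+\|\widehat\mu_P-\mu_P\|_\infty\le C\tau.\tag{A.3}$$
These three bounds hold with probability at least $1-C/p$. They imply $\|\beta\|_*\le C$ and
$$|v^\top\widehat\delta_P|\le C\tau\|v\|_1+C\|v\|_P\quad\text{for all }v.\tag{A.4}$$

**Bounds for the target.** We show that, with probability at least $1-C/p$, we also have
$$\max_k\|\widehat\Sigma A^{(k)}-\widehat\Sigma^{(k)}\|_{\max}\le C\lambda,\qquad u^\top\widehat\Sigma u\ge\tfrac12\|u\|_\Sigma^2-C\lambda^2\|u\|_1^2\quad\text{for all }u.\tag{A.5}$$
Let $\mathcal V$ consist of the vectors $e_j$ and $A^{(k)}e_j$. It has at most $p(K+1)$ elements, all of bounded $\Sigma$-norm. Since $n^{(k)}\ge n$, Bernstein's inequality gives $\max_k\|\widehat\Sigma^{(k)}-\Sigma^{(k)}\|_{\max}\le C\lambda$. It therefore suffices to show that $D=\widehat\Sigma-\Sigma$ satisfies
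$$\max_{v,v'\in\mathcal V}|v^\top Dv'|\le C\lambda,\qquad |u^\top Du|\le C\lambda\|u\|_1\|u\|_\Sigma+C\lambda^2\|u\|_1^2.\tag{A.6}$$
In Design L, this follows from Bernstein's inequality and Lemma A.1.

In Design U, the same argument proves (A.6) for $\widehat\Gamma-\Gamma$. It also holds for $\widetilde\delta\,\widetilde\delta^\top-\delta\delta^\top$, by expanding the product, once we know that
$$\max_{v\in\mathcal V}|v^\top(\widetilde\delta-\delta)|\le C\lambda.\tag{A.7}$$

To prove (A.7), let $\widetilde b=\mathcal L(\widehat\delta_P,a_0\tau)$. By (A.4) and Lemma A.2 with $b^\circ=0$, we have $\|\widetilde b\|_*\le C$, uniformly in large $a_0$. Optimality gives
$$\widehat\delta_P^\top\widetilde b=\|\widetilde b\|_P^2+a_0\tau\|\widetilde b\|_1,$$
so the minimum of the objective is $-\|\widetilde b\|_P^2/2$. At $x\beta$, with $x>0$, the objective is at most $Cx^2-x(1/M-Ca_0\eta_*)$. Taking $x$ to be a small constant shows that $\|\widetilde b\|_P^2\ge c$. By (A.3),
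$$\delta^\top\widetilde b\ge\widehat\delta_P^\top\widetilde b-C\tau\|\widetilde b\|_1-C\sqrt{h_M}\ge\|\widetilde b\|_P^2-C\sqrt{h_M}\ge c.$$
Thus $b=\widetilde b/a_0$ has $\vartheta\in[c,1]$ and $\mathbb E\cos(b^\top\xi_i)\ge c$, conditionally on the sources.

This $b$ is independent of the target sample. By Bernstein's inequality, the empirical means of
$$\cos(b^\top\xi_i),\quad (b^\top\xi_i)^2,\quad (v^\top\xi_i)\sin(b^\top\xi_i),\quad (v^\top\xi_i)(b^\top\xi_i)\qquad(v\in\mathcal V)$$
are all within $C\lambda$ of their expectations, with probability at least $1-C/p$. Since $\lambda\le C_0^{-1/2}$ is small, $\widehat H(b)$ and each $v^\top\nabla\widehat H(b)$ have error at most $C\lambda$. The function $-2\log\cos\vartheta-\vartheta^2$ is increasing, and its derivative is bounded away from zero near $[c,1]$. Hence $|\widehat\vartheta-\vartheta|\le C\lambda$, and (2.3) gives (A.7).

We let $\mathcal G$ be the event on which (A.1)–(A.5) hold.

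### Appendix B. Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Let $x$ be a row of $\Delta^{(k)}$, let $w$ be its estimation error, and put $T=\{i:|x_i|>\lambda\}$. By (1.2), $|T|\le\varepsilon/\lambda$ and $\|x_{T^c}\|_1\le\varepsilon$. By (A.5), $x$ is feasible in (2.4). Therefore $\|\widehat\Sigma w\|_\infty\le2a_1\lambda$ and
$$\|w\|_1\le2\|w_T\|_1+2\|x_{T^c}\|_1\le C\sqrt{\varepsilon/\lambda}\,\|w\|_\Sigma+2\varepsilon.$$
The second part of (A.5) gives $\|w\|_\Sigma^2\le C\lambda\|w\|_1+C\lambda^2\|w\|_1^2$. Combining the two bounds,
$$\|w\|_1^2\le C\varepsilon\|w\|_1+C\varepsilon\lambda\|w\|_1^2+8\varepsilon^2.$$
As $\varepsilon\lambda\le c_0$, this yields $\|w\|_1\le C\varepsilon$. Averaging over $k$ completes the proof. ∎

*Proof of Lemma 2.2.* Write $S=\widehat\Sigma_P$ and $E=\widehat A-A$, so that $\|E\|_1\le C\eta$. In this proof $C'$ may depend on $a_2$, whereas $C$ does not.

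*The increments have bounded total size.* Define
$$F(t)=\sup_b\big\{\widehat\delta_P^\top b-\tfrac12\|b\|_P^2-t\|b\|_1\big\}\ge0.$$
Since $t_0\ge\tau/c_0$, (A.4) gives $F(t_0/2)\le C$. Lemma A.2 shows that all $b_j$ exist and that $\|b_0\|_P\le C$. Evaluating at $b_j$ gives
$$F(t_j/2)\ge F(t_j)+\tfrac12t_j\|b_j\|_1.$$
Since $t_j/2=t_{j-1}$ for $j\ge1$, the sum telescopes, and $\sum_jt_j\|b_j\|_1\le C$. Put $m_j=t_j\|u_j\|_1$. Then
$$\sum_jm_j\le C,\qquad \|Su_j\|_\infty\le t_j+t_{j+1}=3t_j,\qquad \tau\|u_j\|_1\le\eta m_j.\tag{B.1}$$
In particular, $\|u_j\|_P^2\le3m_j$ and $\|u_j\|_*\le C$. We also have $\tau\|b_0\|_1\le C\eta$ and $\|b_0\|_*\le C$.

*The error at one scale.* Let $r_j=Eu_j$ and $w_j=\widehat r_j-r_j$. The last identity in (2.1) gives
$$g_j-Sr_j=-E^\top Su_j+(WA-A^\top W)u_j.\tag{B.2}$$
The first term has sup norm at most $C\eta t_j=C2^j\tau$. Bounding the second by (A.2) and (B.1), we obtain
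$$|v^\top(g_j-Sr_j)|\le C2^j\tau\|v\|_1+C\eta m_j\|v\|_P\quad\text{for all }v.$$
Moreover, $2^j\tau\|r_j\|_1\le C\eta^2m_j$. For large $a_2$, Lemma A.2 and the bound $m_j\le C$ therefore yield
$$2^j\tau\|w_j\|_1\le C'\eta^2m_j.\tag{B.3}$$
Since $\|S\widehat r_j-g_j\|_\infty\le a_22^j\tau$, we also have
$$|v^\top Sw_j|\le C'2^j\tau\|v\|_1+C\eta m_j\|v\|_P\quad\text{for all }v.\tag{B.4}$$

*The errors do not accumulate.* Let $V_j=\sum_{j\le i<J}w_i$, with $V_J=0$, and let $V=\max_j\|V_j\|_P$. By (B.3) and (B.4),
$$\|V_j\|_P^2-\|V_{j+1}\|_P^2\le2V_j^\top Sw_j\le C'\eta^2\sum_{i\ge j}2^{j-i}m_i+C\eta m_jV.$$
Sum over $j$, starting from an index at which the maximum is attained. By (B.1), $V^2\le C'\eta^2+C\eta V$. Hence
$$\|V_0\|_P\le C'\eta.\tag{B.5}$$

*The final equation.* Sum (B.2) over $j$, and use $\sum_ju_j=b_0$ and $S\beta=A^\top\delta+W\beta$. This gives
$$\begin{aligned}\widehat g-S\beta={}&A^\top(\widehat\delta_P-\delta_P)+E^\top(\widehat\delta_P-Sb_0)+A^\top(\delta_P-\delta)\\&+(WA-A^\top W)b_0-W\beta-SV_0 .\end{aligned}$$
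The first two terms have sup norm at most $C\tau$, by (A.3) and $\eta t_0=\tau$. The inner product of the third with $v$ is at most $C\sqrt{h_M}\|v\|_\Sigma$. Both $b_0$ and $\beta$ have bounded $*$-norm and $\ell_1$ norm at most $C\eta/\tau$, so (A.2) bounds the next two terms. The last is bounded by (B.5). Altogether,
$$|v^\top(\widehat g-S\beta)|\le C\tau\|v\|_1+C'\eta\|v\|_P .$$
The first constant does not depend on $a_2$, so Lemma A.2 applies when $a_2$ is large. For $w=\widehat\beta_\eta-\beta$, it gives
$$\|w\|_P^2+a_2\tau\|w\|_1\le C'\eta^2+4a_2\tau\sqrt s\,\|w\|_2\le C'\eta^2+C'\eta\big(\|w\|_P+\tau\|w\|_1\big).$$
Because $\eta\le c_0$, the last $\ell_1$ term can be absorbed on the left. Thus $\|w\|_P\le C'\eta$ and $\tau\|w\|_1\le C'\eta^2$. ∎

### Appendix C. Proof of Theorem 2.1

*Proof.* If $\eta_*>c_0$, the result is trivial. Otherwise, work on $\mathcal G$, and let $\bar\eta$ be the smallest grid value not below $\eta_*$. Since $\eta_*\ge\tau$, we have $\bar\eta\le2\eta_*$. By Lemma 2.2, $\bar\eta$ passes the test in Step 4. Hence $\widehat\eta\le\bar\eta$ and
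$$\|\widehat\beta-\beta\|_*\le\|\widehat\beta_{\widehat\eta}-\widehat\beta_{\bar\eta}\|_*+\|\widehat\beta_{\bar\eta}-\beta\|_*\le6a_3\eta_*.$$
By (A.1), $\|\widehat\beta-\beta\|_\Sigma\le C\eta_*$, and so $\|\widehat\beta\|_\Sigma\ge c$. Put
$$x=\frac{\delta^\top\widehat\beta}{2\|\widehat\beta\|_\Sigma},\qquad y=\frac{(\mu-\widehat\mu_P)^\top\widehat\beta}{\|\widehat\beta\|_\Sigma}.$$
The angle between $\widehat\beta$ and $\beta$ in the $\Sigma$-inner product is at most $C\eta_*$. Since $x$ equals $\sqrt{\Delta_R}/2$ times its cosine, $x\ge\sqrt{\Delta_R}/2-C\eta_*^2$. By (A.3), $|y|\le\sqrt{h_M}+C\tau\|\widehat\beta\|_1\le C\eta_*$. Finally,
$$R_n=\tfrac12\Phi(-x-y)+\tfrac12\Phi(-x+y)\le\Phi(-x)+y^2\le R+C\eta_*^2.\qquad∎$$

### Appendix D. Proof of Theorem 3.1

In all our lower bounds, $\mu_1=-\mu_2$ and $Z=(Z_0,Z')$. Within each class, $Z_0\sim N(\pm\frac12,1)$ is independent of $Z'$. Thus $\beta=(1,\beta')$. Coordinates that are not mentioned are independent standard normal. We reveal the target labels, which can only help the classifier.

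For a rule $\psi$ with value 1 for class 1 and value 0 otherwise, define
$$f_\psi(z')=\mathbb E\,\psi(Z_0,z')\quad\text{with }Z_0\sim N(\tfrac12,1),\qquad f^\circ(z')=\Phi(\tfrac12+\beta'^\top z').$$

**Lemma D.1.** *If $\mathbb E_1$ denotes expectation under class 1, the excess error of $\psi$ is at least $\frac1{16}\mathbb E_1(f_\psi-f^\circ)^2$.*

*Proof.* Let $L=\beta^\top Z$, and let $\mathcal D$ be the event that $\psi$ disagr with Fisher's rule. The excess error equals
$$\tfrac12\mathbb E_1\big[|1-e^{-L}|\mathbf 1_{\mathcal D}\big]\ge\tfrac14\mathbb E_1\big[(|L|\wedge1)\mathbf 1_{\mathcal D}\big].$$
Put $r=\mathbb P_1(\mathcal D\mid Z')$, so that $r\ge|f_\psi-f^\circ|$. Given $Z'$, the density of $L$ is at most $1/2$. Hence $\mathbb P_1(\mathcal D,\,|L|>r/2\mid Z')\ge r/2$, and the result follows. ∎

*Proof of Theorem 3.1.*

*The prior.* Set
$$m=\lfloor(s-1)/3\rfloor,\qquad \Lambda=m/d^2,\qquad \lambda_0^2=\frac{\log\Lambda}{8n}.$$
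By assumption, $\Lambda$ exceeds a large constant. Let $\bar\theta_l=\theta_l\wedge\lambda_0$. If these numbers sum to more than $1/8$, scale them down so that they sum to $1/8$. Denote their sum by $\varepsilon_0$. It suffices to prove the lower rate $\varepsilon_0^2$.

Choose injections $\pi_1,\dots,\pi_d:\{1,\dots,m\}\to\{1,\dots,2m\}$ uniformly at random, subject to $\pi_1(i),\dots,\pi_d(i)$ being distinct for each $i$. Let $B$ be the $m\times2m$ matrix with $B_{i,\pi_l(i)}=\bar\theta_l$ and zeros elsewhere. Its row sums equal $\varepsilon_0$, and its column sums are at most $\varepsilon_0$. Let $\sigma\in\{\pm1\}^m$ be uniform and independent of $B$.

On coordinates $(x,y)\in\mathbb R^{2m}\times\mathbb R^m$ of $Z'$, take
$$\delta'=\big((2m)^{-1/2}\mathbf 1,\,0\big),\qquad \Omega'=\begin{pmatrix}I&B^\top\operatorname{diag}(\sigma)\\ \operatorname{diag}(\sigma)B&I\end{pmatrix}.$$
The eigenvalues of $\Omega$ lie in $[7/8,9/8]$, and $\Delta_R=2$. The rows and columns of $\Delta^{(k)}=\Omega-I$ are dominated by $\theta$. Moreover,
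$$\beta'=(2m)^{-1/2}(\mathbf 1,\varepsilon_0\sigma),$$
so $\|\beta\|_0\le s$. The sources and the class means are the same for every draw from the prior. We center all target observations at their class means.

*One sign cannot be tested.* Fix $i$, and condition on all signs and all values $\pi_l(i')$ belonging to rows $i'\ne i$. Let $b$ be row $i$ of $B$. Its positions are distributed as $d$ independent uniform choices, each from a set of size $m+1$, conditioned to be distinct. The conditioning event has probability at least $1-d^2/(2m)\ge1/2$.

Let $B_0$ be $B$ without row $i$, and put
$$G=(I-B_0^\top B_0)^{-1}=\sum_{r\ge0}(B_0^\top B_0)^r.$$
This symmetric matrix has nonnegative entries and row sums at most 2. For an independent copy $b'$ of $b$, write $q_b=b^\top Gb$ and $\rho=b^\top Gb'$. Both lie in $[0,\min(\lambda_0/4,1/32)]$.

The entries of $Gb'$ lie in $[0,2\lambda_0]$ and sum to at most $2\varepsilon_0$. If the positions of $b$ were independent, the inequality $e^u-1\le ue^u$ would give
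$$\mathbb E\,e^{2n\rho}\le\prod_l\Big(1+\frac{4n\bar\theta_l\varepsilon_0e^{4n\lambda_0^2}}m\Big)\le\exp\Big(\frac{\log\Lambda}{2\sqrt\Lambda}\Big).$$
Here we used $\varepsilon_0\le d\lambda_0$. Conditioning on distinctness at most doubles the expectation of the nonnegative variable $e^{2n\rho}-1$. Therefore
$$\kappa:=\mathbb E(e^{2n\rho}-1)\le2\Lambda^{-1/2}\log\Lambda.\tag{D.1}$$

Divide the range of $q_b$ into intervals of length $1/(10\sqrt n)$. There are at most $1+\sqrt{\log\Lambda}$ of them. Fix an interval $\mathcal I$ with left endpoint $q$ and probability $p_{\mathcal I}>0$. Let $P_0$ be the Gaussian law whose precision is obtained from $\Omega'$ by setting $b=0$ and replacing the diagonal entry of $y_i$ by $1-q$. Let $P_b$ be the law of one observation for the row $b$ and a fixed value of $\sigma_i$.

For centered Gaussian densities with precisions $\Omega_0,\Omega_1,\Omega_2$ such that $\Omega_1+\Omega_2-\Omega_0\succ0$,
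$$\Big(\int\frac{p_1p_2}{p_0}\Big)^2=\frac{\det\Omega_1\det\Omega_2}{\det\Omega_0\det(\Omega_1+\Omega_2-\Omega_0)}.$$
Taking Schur complements, for $q_b,q_{b'}\in\mathcal I$,
$$\Big(\int\frac{dP_b\,dP_{b'}}{dP_0}\Big)^2=1+\frac{(q_b-q)(q_{b'}-q)+2(1-q)\rho}{(1-q)(1+q-q_b-q_{b'}-2\rho)}\le1+\frac{2}{100n}+4\rho .$$
For either sign, the mixture of $P_b^{\otimes n}$ conditional on $q_b\in\mathcal I$ thus has $\chi^2$-divergence from $P_0^{\otimes n}$ at most
$$e^{0.01}(1+\kappa/p_{\mathcal I}^2)-1.$$
Use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and average over the intervals. The data laws for $\sigma_i=1$ and $\sigma_i=-1$ have total variation distance at most
$$0.11+2(1+\sqrt{\log\Lambda})\sqrt\kappa\le1/2,$$
by (D.1). Every estimate of $\sigma_i$ therefore errs with probability at least $1/4$, even if it is given the other rows and signs.

*A good classifier would recover the signs.* Let $P$ be the true centered law of $Z'$. Let $P^{(i)}$ be the law obtained by setting row $i$ of $B$ to zero. Regard $f_\psi$ and $f^\circ$ as functions of the coordinates centered at the mean of class 1. For the trained rule $\psi$, define
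$$T_i(f)=\mathbb E_{P^{(i)}}[y_if],\qquad \widehat\sigma_i=\operatorname{sign}T_i(f_\psi),$$
with $\operatorname{sign}0=1$. This estimate uses only the data and the other rows and signs. The fraction of incorrect signs therefore has mean at least $1/4$. It is consequently at least $1/8$ with probability at least $1/7$.

We have $f^\circ=\Phi\{1+(2m)^{-1/2}(\mathbf 1^\top x+\varepsilon_0\sigma^\top y)\}$. Under $P^{(i)}$, the variable $y_i$ is standard normal and independent of the others, and the argument of $\Phi$ has mean 1 and bounded variance. Gaussian integration by parts gives
$$\sigma_iT_i(f^\circ)\ge c\,\varepsilon_0/\sqrt m.\tag{D.2}$$

Let $b_i$ be row $i$ of $B$, and let $\nu_i=\sigma_ib_i^\top x$. Then $T_i(f)=\mathbb E_P[f\phi_i]$, where
$$\phi_i=y_i\frac{dP^{(i)}}{dP}=(1-q_{b_i})^{-1/2}\,y_ie^{\nu_iy_i}.$$
Under $P$ and given $x$, the variables $y_i\sim N(-\nu_i,1)$ are independent. Direct integration gives
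$$\mathbb E_P(\phi_i\mid x)=0,\qquad \mathbb E_P\phi_i^2=\frac{1+\mathbb E_P\nu_i^2}{1-q_{b_i}}\le2.$$
The $\phi_i$ are therefore orthogonal. By (D.2), Bessel's inequality and Lemma D.1,
$$\frac{c\,\varepsilon_0^2}m\,\#\{i:\widehat\sigma_i\ne\sigma_i\}\le\sum_iT_i(f_\psi-f^\circ)^2\le2\,\mathbb E_P(f_\psi-f^\circ)^2\le32(R_n-R).$$
Thus $R_n-R\ge c\varepsilon_0^2$ with probability at least $1/7$ under the prior, and hence under some model. ∎

### Appendix E. Proofs of Theorem 3.2 and Corollary 3.1

We use two standard facts.

First, let $s\ge3$ and let $L$ be a large integer. There is a set $\mathcal U\subset\mathbb R^{(s-2)L}$ of $(s-2)$-sparse unit vectors, with pairwise distances at least 1, such that $\log|\mathcal U|\ge cs\log L$. To construct it, choose one coordinate from each of $s-2$ groups according to a maximal $L$-ary code of relative distance at least $1/2$.

Second, by Fano's inequality [21], if $|\mathcal U|$ is large and the pairwise Kullback–Leibler divergences are at most $\frac14\log|\mathcal U|$, then every estimate of a uniform $u\in\mathcal U$ errs with probability at least $1/2$.

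*Proof of Theorem 3.2.* Take $L=\lfloor p^{\gamma/2}\rfloor$, $m=1+(s-2)L$ and $\alpha^2=c_1\min(1,s\log p/n)$, where $c_1$ is small. For $u\in\mathcal U$, put
$$v=(\sqrt{1-\alpha^2},\,\alpha u)\in\mathbb R^m,\qquad D=\tfrac13I+\tfrac16vv^\top .$$
The eigenvalues of $D$ are $1/2$ and $1/3$. Checking each of them gives
$$(I-D)^{-1}+\tfrac12D^{-2}=2D^{-1}.\tag{E.1}$$

Let $m'=\lfloor(p-1-m)/m\rfloor$. Let $\Xi$ be an $mm'\times m$ matrix whose columns have fixed disjoint supports of size $m'$, with independent entries $\pm1/\sqrt{m'}$ on those supports. In the target, let $Z'=(x,y)$, where
$$x\sim N(\pm e_1/2,\ I-D),\qquad y\mid x\sim N(-2^{-1/2}\,\Xi D^{-1}x,\ I).$$
A source observation is a target observation with independent $N(0,D)$ noise added to $x$.

The means agree, and C1 holds with an absolute constant. The law of $y$ given $x$ does not depend on the class, so
$$\beta'=\big((I-D)^{-1}e_1,\,0\big)=\big(\tfrac32e_1+\tfrac12\sqrt{1-\alpha^2}\,v,\ 0\big).$$
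Hence $\|\beta\|_0\le s$. By (E.1), the divergence matrix on $(x,y)$ is
$$\begin{pmatrix}D&0\\0&0\end{pmatrix}\begin{pmatrix}2D^{-1}&2^{-1/2}D^{-1}\Xi^\top\\2^{-1/2}\,\Xi D^{-1}&I\end{pmatrix}=\begin{pmatrix}2I&2^{-1/2}\,\Xi^\top\\0&0\end{pmatrix}.$$
It vanishes on the other coordinates, so each column has at most one nonzero entry.

Consider the $N+n$ training observations together with one test observation from class 1. Compare this experiment, averaged over $\Xi$, with a reference experiment in which every $y$ is independent standard normal noise. Condition on $u$, the labels, the latent vectors $x$ and the added source noise. Let $\zeta_j\in\mathbb R^{N+n+1}$ collect the $j$th coordinates of $2^{-1/2}D^{-1}x$.

Each of the $m'$ variables in block $j$ has the law $\frac12N(\zeta_j/\sqrt{m'},I)+\frac12N(-\zeta_j/\sqrt{m'},I)$ across observations. Its divergence from $N(0,I)$ is at most
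$$\log\cosh(\|\zeta_j\|_2^2/m')\le\|\zeta_j\|_2^4/(2m'^2).$$
Since $\mathbb E\|\zeta_j\|_2^4\le CN^2$, the divergence between the two experiments is at most $CmN^2/m'\le Cp^{-\gamma}$. Their total variation distance thus tends to zero.

In the reference experiment, the observed source vectors $x$ are $N(\pm e_1/2,I)$, so the sources carry no information about $u$. The pairwise divergences between the target samples are at most $Cn\alpha^2$. Let $f_u^\circ$ be the function $f^\circ$ for the parameter $u$, and define
$$\mathcal E_u(f)=\mathbb E_{1,u}\min\{(f-f_u^\circ)^2,\alpha^2\},$$
where the test observation follows the reference law.

Fix $u\ne u'$. The two reference laws differ only on $\operatorname{span}(e_1,v,v')$, which has dimension at most 3. The functions $f_u^\circ$ and $f_{u'}^\circ$ depend only on the projection onto this space. On its unit ball, both densities are at least $c$, and
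$$|f_u^\circ-f_{u'}^\circ|\ge c\alpha\,|(0,u-u')^\top x|.$$
It follows that
$$\mathcal E_u(f)+\mathcal E_{u'}(f)\ge c\alpha^2\quad\text{for every }f.\tag{E.2}$$
Apply Fano's inequality to $\arg\min_u\mathcal E_u(f_\psi)$. By (E.2), the average truncated loss in the reference experiment is at least $c\alpha^2$.

The truncated loss is bounded by $\alpha^2$. The total variation bound therefore gives the same conclusion in the original experiment, with a smaller $c$. By boundedness again, its conditional expectation given the parameters and the training data is at least $c\alpha^2$ with probability at least $c$. Lemma D.1 completes the proof. ∎

*Proof of Corollary 3.1.* The upper bound is Theorem 2.1. Since $\log(s/d^2)\ge\gamma\log p$, Theorem 3.1 gives the last term of (3.1).

For the other two terms, let all covariances be $I_p$, and take $L=\lfloor p^\gamma\rfloor$. Let the target mean difference be $(1,\alpha u)$, with $u\in\mathcal U$ and $\alpha\le1$. Then $f_u^\circ(z')=\Phi(\frac12+\alpha u^\top z')$. Inequality (E.2) holds by the same argument, now on $\operatorname{span}(u,u')$.

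If the sources equal the target, the pairwise divergences are at most $CN\alpha^2$. Fano's inequality and Lemma D.1 then give the lower rate $\min(1,s\log p/N)$.

If instead all sources have mean difference $(1,0)$, the pairwise divergences are at most $Cn\alpha^2$, and C2 holds for $\alpha^2\le h_M$. Since $h_M\le s\log p/n$, this gives the lower rate $\min(1,h_M)$.

The largest of the three lower rates is of the order (3.1). ∎
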